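\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\sq}{\textsc{SqRand}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}

\title{Randomization Makes Auto-bidding Incentive Compatible,\\ with Efficiency Beyond VCG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who uses auto-bidding reports a return-on-spend target and a budget to an agent that bids for her. The standard welfare guarantees take these reports at face value, although under VCG it can pay to misreport. We give a prior-free truthful auction in which it never does: multiply each bid by the square of an independent uniform random number and run a second-price auction. We consider any number of value-maximizing advertisers with fixed per-query values and constraints that hold in expectation. Their agents have a unique equilibrium outcome, reporting the true target and budget is a dominant strategy, and no joint misreport helps one member of a coalition without hurting another. The price of anarchy is $3/2$ with two bidders per query and at most $2-1/d^2$ with $d\ge3$, against $2$ for VCG. These guarantees extend to position auctions.

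It follows that an impossibility stated in the literature for all truthful, anonymous, scale-invariant auctions does not hold in that generality. We prove a version that does. If such an auction responds to bids and makes honest reporting optimal whichever equilibrium is played, then a bidder who far outbids a single rival must pay at least a constant times the geometric mean of the two bids. Our auction matches this rate.
\end{abstract}

\section{Introduction}

Auto-bidding places two layers of strategic behavior on top of an ad auction. An advertiser first reports her constraints, typically a target cost per acquisition (tCPA) or return on ad spend (tROAS), and a budget. An auto-bidder then bids on many queries so as to maximize her value under those constraints. A truthful auction takes care of the second layer, since it makes a single bid multiplier optimal~\cite{ABM19}. With the reports held fixed, VCG has a price of anarchy (PoA) of $2$~\cite{ABM19}. Mehta~\cite{Meh22} showed that a randomized truthful auction lowers this to about $1.896$ for two bidders, and that the bound of $2$ returns for all anonymous truthful auctions as the number of bidders per query grows.

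That work explicitly sets the first layer aside, and what has been learned about it since is discouraging. In second-price markets an advertiser can obtain more value by reporting a tighter constraint than her true one~\cite{LT24,AMP23}. The reports do not even determine the outcome: there can be many equilibria, and the auto-bidders can cycle forever~\cite{PPS24}. Alimohammadi, Mehta and Perlroth~\cite{AMP23} call an auction \emph{auto-bidding incentive compatible} (AIC) if misreporting does not help. They show that the first-price auction is not AIC either, unless auto-bidders are confined to uniform bidding, which is suboptimal there.

This leaves a basic question. \emph{Can an auction that sees only the bids on one query be truthful for the auto-bidders, truthful for the advertisers, and as efficient as VCG?}

\subsection{Results}

We answer this question positively. Our auction, \sq, discounts each bid by a factor $U^2$, where $U$ is uniform on $(0,1]$ and independent across bidders. It sells to the highest discounted bid at the threshold price. It has no parameters and is truthful for every realization of its randomness.

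Throughout, advertisers maximize value subject to one target and an optional budget, both in expectation. They may misreport these two numbers. The per-query values are fixed, as when they come from the platform's predictions.

\begin{itemize}
\item \textbf{Incentives.} Under \sq, reporting the true target and budget is a dominant strategy. Moreover, any joint misreport that changes the allocation makes some member of the coalition strictly worse off (\textbf{Theorem~\ref{thm:aic}}). No equilibrium selection is involved: every profile of reports has a unique equilibrium outcome, and natural adjustment dynamics converge to it (\textbf{Theorem~\ref{thm:unique}}).

\item \textbf{Efficiency.} With at most $d$ bidders per query, the PoA is at most $3/2$ for $d=2$ and at most $2-1/d^2$ for $d\ge3$ (\textbf{Theorem~\ref{thm:poa}}). It is at least $2-1/d$ (\textbf{Theorem~\ref{thm:example}}). So the worst case of \sq with strategic advertisers is better than that of VCG with honest ones. The incentive and welfare guarantees also hold with several slots per query (\textbf{Theorem~\ref{thm:slots}}).

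\item \textbf{Necessity.} Take a truthful, anonymous, scale-invariant auction whose two-bidder allocation is not constant. If it is AIC whichever equilibria are played, then a bid of $t$ against a bid of $1$ must cost $\Omega(\sqrt t)$ (\textbf{Theorem~\ref{thm:necessary}}). This excludes VCG and the auction of~\cite{Meh22}, while \sq charges $\sqrt t/2-1/3$. Among the discounts $U^\gamma$, only $\gamma=2$ is AIC and has PoA at most $2$ for all numbers of bidders (\textbf{Theorem~\ref{thm:exponent}}).
\end{itemize}

For $d\ge3$ we do not determine the exact PoA of \sq, or the best PoA of a truthful AIC auction.

\subsection{Related Work}

The closest papers are~\cite{Meh22}, whose prior-free model we use with budgets added, and~\cite{AMP23}, whose incentive question we study. The latter also states that its negative result extends to every truthful auction that is symmetric and scale-invariant. \sq has all three properties, so that extension needs a further hypothesis. Theorem~\ref{thm:necessary} supplies one, and after Theorem~\ref{thm:aic} we give a short independent check of the two-advertiser budget case. Our results do not conflict with the negative results of~\cite{AMP23} for first- and second-price auctions.

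With reports held fixed, Liaw, Mehta and Perlroth~\cite{LMP23} obtain a PoA of $1.8$ for two bidders from a non-truthful auction. We also recall an announcement, for which we have no reference, of bounds $3/2$ and $2-\Omega(1/d)$ for non-truthful proportional first-price auctions. Our contribution is to obtain a PoA below $2$ together with truthfulness in both layers.

Truthful reporting of constraints has been obtained in other models. These include Bayesian mechanisms~\cite{BDM21}, mechanisms that collect the constraints and allocate all queries centrally~\cite{XZZ23,LSW26}, and first-price auctions with enforced uniform bidding~\cite{AMP23}. Here the auction never sees the constraints, and auto-bidders may bid non-uniformly.

Proving uniqueness by examining the player who moves the most is the classical diagonal dominance method~\cite{GM80}. Afiouni and Kroer~\cite{AK26} show that an own-spend dominance condition on a second-price market gives a unique budget-pacing equilibrium and convergent dynamics. In our case a comparison of this kind is enforced by the auction in every market, and it covers return-on-spend constraints. The menu that \sq offers a bidder, given her rivals' draws, is the one she faces in a Tullock contest or in Kelly's mechanism~\cite{Tul80,Kel97}. For two bidders, the allocation is the rule of Sanghavi and Hajek~\cite{SH04} applied to the square roots of the bids.

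\section{Preliminaries}

\subsection{Auto-bidding with targets and budgets}

There is a finite set $A$ of bidders and a finite set $Q$ of queries. Each query has one slot, except in Section~\ref{sec:slots}. Bidder $i$ has value $v_{ij}\ge0$ for query $j$, including the click-through rate. She \emph{participates} in $j$ if $v_{ij}>0$, and then submits a bid $b_{ij}>0$. A query is \emph{contested} if it has at least two participants. We let $d\ge2$ be an upper bound on the number of participants per query.

Let $x_{ij}$ and $p_{ij}$ be the winning probability and the expected payment, and put
\[
V_i=\sum_j v_{ij}x_{ij},\qquad P_i=\sum_j p_{ij}.
\]
Given a target $T_i\in(0,\infty)$ and a budget $B_i\in(0,\infty]$, the auto-bidder solves
\begin{equation}\label{eq:problem}
\text{maximize } V_i\quad\text{subject to}\quad P_i\le\min\{T_iV_i,\,B_i\}.
\end{equation}
An \emph{equilibrium} is a bid profile in which each bidder's bid vector solves \eqref{eq:problem} against the others.

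\medskip\noindent\textbf{Bidding formula.}
An auction is \emph{truthful} if a bidder's allocation $x(b)$ is nondecreasing in her bid and her payment is $bx(b)-\int_0^b x$~\cite{Mye81}. It is \emph{anonymous} if it ignores identities, and \emph{scale-invariant} if scaling all bids leaves the allocation unchanged.

Suppose that the \emph{uniform} bids $b_{ij}=\mu_iv_{ij}$ yield $(V_i,P_i)$, and that some other bid vector yields $(V_i',P_i')$. Truthfulness says that the uniform bids maximize $\mu_iV_i-P_i$, so
\begin{equation}\label{eq:truthful}
P_i'-P_i\ \ge\ \mu_i(V_i'-V_i).
\end{equation}
In particular, if $B_i=\infty$, $P_i=T_iV_i$ and $\mu_i>T_i$, then the uniform bids are optimal~\cite{ABM19}.

\medskip\noindent\textbf{Incentives.}
An advertiser may give her auto-bidder any target and budget. Her payoff is $V_i$ if her true constraint holds in the resulting equilibrium, and $-\infty$ otherwise.

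\begin{definition}\label{def:aic}
An auction is AIC if, in every instance and for all reports of the others, an advertiser weakly prefers every equilibrium that follows her true report to every equilibrium that follows another report.
\end{definition}

Other ways of comparing equilibria lead to weaker definitions. They all coincide when the equilibrium outcome is unique.

\medskip\noindent\textbf{Liquid welfare.}
The liquid welfare of an allocation is $\LW=\sum_i\LW_i$, where $\LW_i=\min\{T_iV_i,B_i\}$ uses the true constraints. Let $\OPT$ be its maximum over randomized allocations. The PoA is the supremum of $\OPT/\LW$ over instances and equilibria under true reports. Except in Theorem~\ref{thm:necessary}, we replace $v_{ij}$ by $T_iv_{ij}$, so that all true targets equal $1$.

\subsection{Auction \sq}

\begin{definition}
On each query, \sq draws an independent $U_i$, uniform on $(0,1]$, for each participant. The participant with the largest $U_i^2b_i$ wins and pays $\max_{k\ne i}U_k^2b_k/U_i^2$. A sole participant pays nothing.
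\end{definition}

For fixed draws this is a weighted second-price auction. Hence \sq is truthful, and it is clearly anonymous and scale-invariant.

It is convenient to take square roots. Let $\sigma_i=\sqrt{b_i}$ and call $S_i=U_i\sigma_i$ the \emph{score} of $i$. Her \emph{threshold} $\tau_i$ is the highest score of a rival, or $0$ if she has none. Write $u_i=b_ix_i-p_i$ and $z_+=\max\{z,0\}$.

\begin{lemma}\label{lem:menu}
On every query,
\[
x_i=\E\Big[\Big(1-\frac{\tau_i}{\sigma_i}\Big)_+\Big],\qquad
p_i=\E[\tau_i(\sigma_i-\tau_i)_+]=\E[\tau_i\sigma_i\one\{i\text{ wins}\}],\qquad
u_i=\E[(\sigma_i-\tau_i)_+^2].
\]
\end{lemma}
\begin{proof}
Condition on $\tau_i=\tau$. The cases $\tau=0$ and $\tau\ge\sigma_i$ are immediate. Otherwise $i$ wins when $U_i>\tau/\sigma_i$, and her expected payment is $\int_{\tau/\sigma_i}^1\tau^2z^{-2}\,dz=\tau(\sigma_i-\tau)$. The other formulas follow.
\end{proof}

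For two participants with bids $1$ and $s^2\le1$, the lemma gives
\begin{equation}\label{eq:two}
x_{\rm high}=1-\frac s2,\qquad p_{\rm high}=\frac s2-\frac{s^2}3,\qquad
x_{\rm low}=\frac s2,\qquad p_{\rm low}=\frac{s^3}6 .
\end{equation}

On a contested query, $\tau_i$ has no atoms and has positive density near $0$. So $x_i$, $p_i$ and $u_i$ are positive and continuous in all bids, $x_i$ is strictly increasing in $b_i$, and $p_i\to\infty$ as $b_i\to\infty$. Bids on uncontested queries have no effect, and we identify bid vectors that differ only there.

\section{Incentive compatibility for any number of bidders}\label{sec:incentives}

\subsection{Techniques and Intuition}

In a second-price auction, a clear winner's payment depends entirely on her rival's bid. A small move by the rival can therefore force a large change in her multiplier. Such changes travel through the market and can come back in favor of the bidder who started them.

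Under \sq, a clear winner pays about half the geometric mean of the two bids, so her own bid matters as much as her rival's. We show that when all multipliers move at once, the bidder who moves by the largest factor cannot have her move offset by the others. After a misreport, the largest mover must then be an advertiser who lied. If she moved up, she violates her true constraint. If she moved down, she gains ground on none of her rivals.

A bidder with no contested query receives all her queries for free whatever anyone reports, and she affects nobody. We omit such bidders in this section. Call bidder $i$ \emph{slack}, \emph{tight} or \emph{infeasible} according to whether $P_i$ is less than, equal to or greater than $\min\{V_i,B_i\}$.

\subsection{Comparing two profiles}

\begin{lemma}\label{lem:br}
Against any bids of the others, bidder $i$ is tight at exactly one multiplier $\beta_i$. She is slack below it and infeasible above it. Bidding uniformly with $\beta_i$ is her unique best response, and $\beta_i>\min\{1,B_i/\sum_jv_{ij}\}$.
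\end{lemma}
\begin{proof}
We have $\mu_iV_i-P_i=\sum_ju_{ij}>0$. So she is slack when $\mu_i\le\min\{1,B_i/\sum_jv_{ij}\}$, and $P_i\ge V_i$ implies $\mu_i>1$. As $\mu_i\to\infty$, $P_i$ is unbounded while $V_i$ is bounded. By continuity, a tight multiplier exists.

Suppose that she is tight or infeasible at $\mu_i$, and take any different bid vector with $V_i'\ge V_i$. Allocations on contested queries are strictly increasing, so \eqref{eq:truthful} is strict. If $P_i\ge B_i$, it gives $P_i'>B_i$. If $P_i\ge V_i$, then $\mu_i>1$ and it gives $P_i'>V_i'$. So the other bid vector is infeasible. This proves the remaining claims.
\end{proof}

Equilibria are therefore exactly the multiplier profiles $\mu\in(0,\infty)^A$ at which everyone is tight. The next lemma is the main tool.

\begin{lemma}\label{lem:compare}
Let $t>1$. Suppose that $\mu_i'=t\mu_i$, and that $1/t\le\mu_k'/\mu_k\le t$ for every rival $k$ of $i$.
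\begin{enumerate}
\item[(a)] If $i$ is not slack at $\mu$, then she is infeasible at $\mu'$.
\item[(b)] $V_i(\mu')\ge V_i(\mu)$. The inequality is strict if $i$ shares a contested query with some $k$ that has $\mu'_k/\mu_k<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=\sqrt t$ and use the same draws in both profiles. Fix a query of $i$ and choose units so that $\sigma_i=1$ at $\mu$. Then $\sigma_i=s$ at $\mu'$, and her value is $1/\mu_i$. Her two thresholds satisfy
\begin{equation}\label{eq:lip}
\tau/s\ \le\ \tau'\ \le\ s\tau .
\end{equation}

\noindent(a) For $\theta\in[0,1)$ define
\[
f=(1-\tau)_+(\tau-\theta),\qquad f'=(s-\tau')_+\Big(\tau'-\frac\theta s\Big),\qquad C=\frac{1-\theta/t}{1-\theta}.
\]
By Lemma~\ref{lem:menu}, when $\theta=0$ the quantities $f$ and $f'$ are her expected payments given the thresholds. When $\theta=1/\mu_i$, they are her expected payments minus her expected values. We claim that
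\begin{equation}\label{eq:pointwise}
f'\ge Cf,\qquad\text{strictly if } \tau\in(0,1)\setminus\{\theta\}.
\end{equation}

If $\tau\ge1$, then $f=0$, and $f'\ge0$ because $\tau'\ge1/s>\theta/s$. If $\tau<1$, then $\tau'<s$, so $f'$ is a concave quadratic in $\tau'$ on the interval \eqref{eq:lip}. It suffices to check the two endpoints. With $K=(1-1/t)/(1-\theta)>0$, expanding gives
\begin{align*}
\tau'=\tau/s:&\qquad f'-Cf=K(\tau-\theta)^2,\\
\tau'=s\tau:&\qquad f'-Cf=K(1-\tau)\big[\theta^2(1-\tau)+(1-\theta)(t-\theta)\tau\big].
\end{align*}
This proves \eqref{eq:pointwise}.

The constant $C$ is the same for all queries, and the strict case has positive probability on a contested query. Take expectations, restore the units and sum over queries. The choice $\theta=0$ gives $P_i(\mu')>P_i(\mu)$, which settles the case $P_i(\mu)\ge B_i$. If instead $P_i(\mu)\ge V_i(\mu)$, then $\mu_i>1$, and the choice $\theta=1/\mu_i$ gives
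\[
P_i(\mu')-V_i(\mu')\ >\ C\big(P_i(\mu)-V_i(\mu)\big)\ \ge\ 0 .
\]

\noindent(b) By \eqref{eq:lip}, $(1-\tau'/s)_+\ge(1-\tau)_+$ on every query. On a query shared with $k$, there is a positive probability that $k$ sets both thresholds and $\tau<1$. If $\mu_k'/\mu_k<t$, the inequality is strict on this event.
\end{proof}

\subsection{A unique equilibrium}

\begin{theorem}\label{thm:unique}
Under \sq, every instance has exactly one equilibrium $\mu^*$. Further, let each $h_i$ be a continuous function on $(0,\infty)^A$ with the sign of $\min\{V_i,B_i\}-P_i$. Then every solution of $\dot\mu_i=h_i(\mu)$ converges to $\mu^*$.
\end{theorem}
\begin{proof}
\textbf{Existence.} The best response $\beta_i$ is the unique point at which a jointly continuous function changes sign, so it is continuous in $\mu$. Let $\ell=\min_i\min\{1,B_i/\sum_jv_{ij}\}$, so that $\beta_i>\ell$ always.

Scaling all multipliers scales the payments and preserves the allocation. So there is $g>\ell$ such that nobody is slack at $(g,\dots,g)$. Put $t=g/\ell$ and take $\mu\in[g/t,gt]^A$. By Lemma~\ref{lem:compare}(a), applied from $(g,\dots,g)$, bidder $i$ is infeasible at $(gt,\mu_{-i})$. Hence $\beta_i<gt$. The best-response map sends the box into itself, and Brouwer's theorem gives an equilibrium $\mu^*$.

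\textbf{Uniqueness.} For $\mu\ne\mu^*$ let $\Phi(\mu)=\max_i|\ln(\mu_i/\mu^*_i)|$, and let $i$ attain the maximum. Then
\begin{equation}\label{eq:mover}
\mu_i>\mu_i^*\ \Longrightarrow\ i\text{ is infeasible at }\mu,\qquad
\mu_i<\mu_i^*\ \Longrightarrow\ i\text{ is slack at }\mu .
\end{equation}
The first implication is Lemma~\ref{lem:compare}(a). If the second failed, the same lemma would make $i$ infeasible at $\mu^*$. So $\mu$ is not an equilibrium.

\textbf{Convergence.} By \eqref{eq:mover}, whenever $\Phi>0$, every term that attains the maximum in $\Phi$ has negative time derivative. Thus $\Phi$ never exceeds its initial value $\Phi_0$, and solutions extend to all times. For $\epsilon>0$, consider the pairs $(\mu,i)$ for which $\epsilon\le\Phi(\mu)\le\Phi_0$ and $i$ attains the maximum. They form a compact set, so these derivatives are bounded away from $0$ on it. Hence $\Phi$ falls below $\epsilon$ in finite time and stays there.
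\end{proof}

The theorem covers the dynamics $\dot\mu_i=V_i-P_i$ for bidders without budgets, which can cycle under second-price auctions~\cite{PPS24}.

\subsection{Truthful reporting}

\begin{theorem}\label{thm:aic}
\sq is AIC. More generally, suppose that a set $M$ of advertisers misreport their targets and budgets while the other reports stay fixed. Then either the allocation is unchanged, or some member of $M$ has a strictly lower payoff than when all members report truthfully.
\end{theorem}
\begin{proof}
Regard the reports outside $M$ as those advertisers' true constraints. Let $\mu^*$ be the equilibrium when $M$ is truthful. By Theorem~\ref{thm:unique} for the reported instance, the misreport leads to bids $\mu_iv_{ij}$ for a unique profile $\mu$. The words slack, tight and infeasible still refer to the true constraints. Bidders outside $M$ are tight at $\mu$. If a member of $M$ is infeasible, her payoff is $-\infty$ and we are done. So assume that nobody is infeasible.

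Join two bidders if they share a contested query, and suppose that the allocation changes in some connected component. Let $\ln t$ be the maximum of $|\ln(\mu_i/\mu_i^*)|$ over this component, and let $D$ be the set of bidders in the component who attain it. Lemma~\ref{lem:compare} involves only a bidder's rivals, so \eqref{eq:mover} applies to every $i\in D$. As nobody is infeasible, each $i\in D$ has $\mu_i=\mu_i^*/t$ and is slack. Hence $D\subseteq M$.

If $D$ were the whole component, scale invariance would leave its allocation unchanged. So some $i\in D$ shares a contested query with some $k\notin D$. Lemma~\ref{lem:compare}(b), applied from $\mu$ to $\mu^*$, gives $V_i(\mu^*)>V_i(\mu)$.
\end{proof}

\noindent\textbf{A direct check.}
For two advertisers whose budgets bind, the conclusion can be verified by hand. Let $p(t)$ be the payment for a bid of $t$ against a bid of $1$. By \eqref{eq:two}, $p(t)/\sqrt t$ equals $t/6$ for $t\le1$ and $1/2-1/(3\sqrt t)$ for $t\ge1$, so it is strictly increasing. Therefore $P_1/\sqrt{\mu_1\mu_2}$ strictly increases with $\mu_1/\mu_2$, and $P_2/\sqrt{\mu_1\mu_2}$ strictly decreases. The equation $P_1/P_2=B_1/B_2$ then makes $\mu_1/\mu_2$, and with it $V_1$, increasing in $B_1$. This argument also applies to a continuum of queries with finite total values and spends.

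\section{A price of anarchy below 2}\label{sec:poa}

\subsection{Techniques and Intuition}

The analyses in~\cite{ABM19,Meh22} cover the optimal value of a query by two terms: the value that its rightful owner receives on it, and its revenue. For two bidders this works for \sq as well, because a bidder whose target binds has a multiplier of at least $3$.

With more bidders, multipliers can be close to $1$, and we divide a bidder's value among her queries differently. If $P_i=V_i$, then $\sum_ju_{ij}=\mu_iV_i-P_i$ gives
\begin{equation}\label{eq:split}
V_i=\sum_j\frac{u_{ij}}{\mu_i-1}.
\end{equation}
With this division the multiplier drops out of the analysis. What remains is one inequality about the revenue of a single query.

\subsection{Bounding the PoA}

\begin{lemma}\label{lem:revenue}
Let $d\ge3$, and let $R$ be the expected revenue of a query with at most $d$ participants. For every participant $i$,
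\[
(\sigma_i-\sqrt{u_i})^2\ \le\ (1-1/d^2)\,R .
\]
\end{lemma}
\begin{proof}
The left side is $0$ if $i$ has no rival, so assume that she has one. Scale so that $\sigma_i=1$. Let $w$ be the winner and $S$ the winning score. Put
\[
H=\{k:\sigma_k>1\},\qquad \delta_k=\sigma_k-1,\qquad \pi=\Pr[S\le1],\qquad q=1-\pi,
\]
and let $q_k=\Pr[w=k,\ S>1]$. Then $\sum_{k\in H}q_k=q$. For $k\in H$, the probability that $k$ alone scores above $1$ is $\pi\delta_k$, and the probability that $k$ scores above $1$ is $\delta_k/\sigma_k$. Hence
\begin{equation}\label{eq:qk}
\pi\delta_k\le q_k\le\delta_k .
\end{equation}

\textbf{Step 1: a lower bound on $R$.} For any bidder $k$ and any constant $z\ge0$, direct integration gives
\[
\E[\sigma_k(2S_k-\sigma_k)\one\{S_k>z\}]=z(\sigma_k-z)_+=z\sigma_k\Pr[S_k>z].
\]
Conditioning on $\tau_k$ and taking $z=\tau_k$ shows that $R=\E[\sigma_w(2S-\sigma_w)]$. Taking $z=\max\{1,\tau_k\}$ shows that the event $S>1$ contributes at least
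$\sum_{k\in H}\sigma_kq_k=q+\sum_{k\in H}\delta_kq_k$ to this expectation.

Now condition on $S\le1$, which is the same event as $\tau_i\le1$. The scores remain independent, and those of $H\cup\{i\}$ are uniform on $[0,1]$. Let $\tau$ have the conditional law of $\tau_i$, and put
\[
\xi=\E[1-\tau],\qquad y=\sqrt{\E[(1-\tau)^2]} .
\]
Then $\xi\le y\le1$ and $u_i=\pi y^2$. Under the conditioning, $2S-1$ has mean $\E[\tau^2]=1-2\xi+y^2$. By symmetry, each $k\in H\cup\{i\}$ wins with probability $\xi$, and $(1-S)\one\{w=k\}$ has mean $y^2/2$. In particular, $1-\xi\ge|H|\xi$. We also have the identity
\[
\sigma_w(2S-\sigma_w)=(2S-1)-\delta_w\big(\delta_w+2(1-S)\big).
\]
When $w\notin H$, its right side is at least $2S-1$, because $S\le\sigma_w\le1$. Adding the contributions of the two events gives
\begin{align*}
R&\ \ge\ \pi(1-2\xi+y^2)-\pi\sum_{k\in H}(\xi\delta_k^2+y^2\delta_k)+q+\sum_{k\in H}\delta_kq_k\\
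&\ \ge\ 1-2\pi\xi+\pi y^2-qy^2+(1-\xi)\sum_{k\in H}\delta_kq_k\\
&\ \ge\ 1-2\pi\xi+\pi y^2-qy^2+\xi q^2 .
\end{align*}
The second line uses the first inequality in \eqref{eq:qk}. The third uses the second inequality in \eqref{eq:qk}, together with $(1-\xi)\sum_{k\in H} q_k^2\ge\xi|H|\sum_{k\in H} q_k^2\ge\xi q^2$.

\textbf{Step 2: comparison with the left side.} Let $L=(1-\sqrt\pi\,y)^2$ be the left side of the lemma. We have
\[
2\sqrt\pi-2\pi-\pi q=\sqrt\pi(1-\sqrt\pi)^2(2+\sqrt\pi)\ge0,
\]
so $2\sqrt\pi\,y\ge2\pi y+\pi q\xi$. Therefore
\begin{align}
R-L&\ \ge\ 2\sqrt\pi\,y-2\pi\xi-qy^2+\xi q^2\notag\\
&\ \ge\ 2\pi(y-\xi)+q(\xi-y^2)\notag\\
&\ \ge\ \pi\Var(\tau)+q\,\E[\tau(1-\tau)],\label{eq:gap}
\end{align}
where the last step uses $2(y-\xi)\ge y^2-\xi^2$. This already gives $R\ge L$.

\textbf{Step 3: the dependence on $d$.} The variable $\tau$ is the maximum of at most $d-1$ independent uniform variables on intervals $[0,a_k]\subseteq[0,1]$. Its density is $N(z)F(z)/z$, where $F(z)=\prod_k\min\{1,z/a_k\}$ and $N(z)=|\{k:a_k>z\}|$. Both $N(z)$ and $F(z)/z^{d-1}$ are nonincreasing. So $\tau^{d-1}$ has a nonincreasing density on $[0,1]$, and its law is a mixture of uniform laws on intervals $[0,a]$ with $a\le1$.

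Equivalently, $\tau$ has the law of $ZY$, where $Z\in[0,1]$ and $Y$ are independent and $\Pr[Y\le z]=z^{d-1}$. Let $\eta=1/(d^2-1)$. Since $\E Y=(d-1)/d$, $\E Y^2=(d-1)/(d+1)$ and $(\E Z)^2\le\E Z^2\le\E Z$, we get
\[
\Var(\tau)\ge\eta(\E\tau)^2,\qquad \E[\tau(1-\tau)]\ge\frac{\E\tau}{d+1}.
\]
If $q>0$, then $H\neq\emptyset$ and $\E\tau\ge1/2$. The last fraction is then at least $\eta$, because $d\ge3$. Substituting in \eqref{eq:gap} and using convexity,
\[
R-L\ \ge\ \eta\big(\pi(1-\xi)^2+q\big)\ \ge\ \eta(1-\pi\xi)^2\ \ge\ \eta L .
\]
The lemma follows, since $1/(1+\eta)=1-1/d^2$.
\end{proof}

\begin{theorem}\label{thm:poa}
With at most $d$ participants per query, the PoA of \sq is at most $3/2$ for $d=2$ and at most $2-1/d^2$ for $d\ge3$.
\end{theorem}
\begin{proof}
Let $\lambda=1/2$ if $d=2$, and $\lambda=1-1/d^2$ otherwise. In the equilibrium, let $R_j$ be the revenue of query $j$ and let $A_0$ be the set of bidders with $P_i=V_i$. For each $i\in A_0$ we find numbers $a_{ij}\ge0$ such that
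\begin{equation}\label{eq:cover}
\sum_ja_{ij}=V_i=\LW_i\qquad\text{and}\qquad v_{ij}\le a_{ij}+\lambda R_j\quad\text{for all }j.
\end{equation}

\textbf{The case $d\ge3$.} Take $a_{ij}=u_{ij}/(\mu_i-1)$, as in \eqref{eq:split}. For any $\mu_i>1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:revenue} give
\begin{equation}\label{eq:cs}
v_{ij}=\frac{\sigma_{ij}^2}{\mu_i}\ \le\ \frac{u_{ij}}{\mu_i-1}+(\sigma_{ij}-\sqrt{u_{ij}})^2\ \le\ \frac{u_{ij}}{\mu_i-1}+\lambda R_j .
\end{equation}

\textbf{The case $d=2$.} Take $a_{ij}=v_{ij}x_{ij}$. From \eqref{eq:two} we compute
\[
\begin{array}{c|cc}
 & bx/3-p & R-\tfrac23\,b(1-x)\\ \hline
\text{high bidder} & (1-s)^2/3 & s(1-s)^2/6\\
\text{low bidder} & 0 & s(1-s)^2/2
\end{array}
\]
All entries are nonnegative, and both expressions are also nonnegative for a sole participant. The first column gives $P_i\le\mu_iV_i/3$, so $\mu_i\ge3$ for $i\in A_0$. The second then gives $v_{ij}(1-x_{ij})\le b_{ij}(1-x_{ij})/3\le R_j/2$.

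\textbf{Summing up.} A bidder outside $A_0$ either spends her whole budget or has no contested query. In both cases no allocation gives her more than $\LW_i$. Let $x^*$ be an optimal allocation. By \eqref{eq:cover},
\[
\OPT\ \le\ \sum_{i\notin A_0}\LW_i+\sum_{i\in A_0}\sum_jx^*_{ij}(a_{ij}+\lambda R_j)\ \le\ \LW+\lambda\sum_jR_j\ \le\ (1+\lambda)\LW,
\]
because $\sum_jR_j=\sum_iP_i\le\LW$.
\end{proof}

\subsection{An example, tight for two bidders}

The following construction adapts the lower-bound instances of~\cite{ABM19,Meh22}.

\begin{theorem}\label{thm:example}
With $d\ge2$ bidders and no budgets, the PoA of \sq is at least $2-1/d$.
\end{theorem}
\begin{proof}
On one shared query, let bidder $0$ bid $b$ and let $n$ other bidders each bid $1$. Write $x,p$ for the allocation and payment of bidder $0$, and $\rho$ for the total payment of the others.

Give bidder $0$ the value $p/x$ for this query. Give each other bidder a small value $\epsilon$ for it, a private query worth $(\rho-\epsilon(1-x))/n$, and the multiplier $1/\epsilon$. Everyone is tight with a multiplier above $1$, so this is an equilibrium by \eqref{eq:truthful}. As $\epsilon\to0$,
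\begin{equation}\label{eq:ratio}
\frac{\OPT}{\LW}\ \longrightarrow\ \frac{p/x+\rho}{p+\rho}.
\end{equation}
For $b=1$ and $n=d-1$ we have $x=1/d$ and $\rho=(d-1)p$, and the limit is $2-1/d$.
\end{proof}

\subsection{Several slots}\label{sec:slots}

Now let each query have finitely many slots, with its own click factors $c_1\ge c_2\ge\cdots$, padded with zeros. Slot $k$ is worth $c_kv_{ij}$ to bidder $i$. We extend \sq by running VCG on the discounted bids and dividing each payment by the payer's discount.

\begin{theorem}\label{thm:slots}
Theorems~\ref{thm:unique}, \ref{thm:aic} and~\ref{thm:poa} hold for position auctions.
\end{theorem}
\begin{proof}
Allocations and payments are the sums, with weights $\omega_k=c_k-c_{k+1}$, of those in the auctions for $k$ identical slots. In the $k$-slot auction, Lemma~\ref{lem:menu} holds with $\tau_i$ equal to the $k$-th highest rival score, or $0$ if there are fewer than $k$ rivals. Call a query contested if it has more than $k$ participants for some $k$ with $\omega_k>0$.

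These thresholds satisfy \eqref{eq:lip}. When they are not identically zero, they have no atoms and have positive density near $0$. In that case, any given rival sets an arbitrarily small threshold in two given profiles with positive probability. Section~\ref{sec:incentives} uses nothing else about them, so Theorems~\ref{thm:unique} and~\ref{thm:aic} carry over.

For welfare, fix a $k$-slot auction with revenue $R$, and define $a_i$ from its outcome as in Theorem~\ref{thm:poa}. It suffices to show that every set $O\subseteq A_0$ of at most $k$ participants satisfies
\begin{equation}\label{eq:slots}
\sum_{i\in O}(v_i-a_i)\le\lambda R .
\end{equation}
Indeed, we can apply this to the members of $A_0$ in the first $k$ slots of an optimal assignment, sum with weights $\omega_k$, and finish as before. If there are at most $k$ participants, then $v_i\le a_i$. If $k=1$, we have already proved \eqref{eq:slots}. So assume $k\ge2$ and more than $k$ participants, which implies $d\ge3$.

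Let $W$ be the set of winners and let $S^*$ be the highest losing score. By Lemma~\ref{lem:menu},
\[
R=\E\Big[S^*\sum_{w\in W}\sigma_w\Big].
\]
Fix $i\in O$. Condition on the identities and scores of her $k-1$ highest rivals, and let $z$ be the lowest of these scores. Each remaining rival $l$ then has an independent score, uniform on $[0,\min\{\sigma_l,z\}]$. Together with $i$, these rivals form a single-slot \sq auction. In it, $i$ has the same threshold as before, and the second-highest score is $S^*$.

Apply \eqref{eq:cs} to this smaller auction and remove the conditioning. This gives $v_i-a_i\le\lambda\E[S^*\hat\sigma_i]$, where $\hat\sigma_i$ is the upper end of the score range of the smaller auction's winner. If $i\in W$, then $\hat\sigma_i=\sigma_i$. Otherwise $\hat\sigma_i\le\min_{w\in W}\sigma_w$, since the $k-1$ highest rivals all have $\sigma_w\ge z$. As $|O\setminus W|\le|W\setminus O|$, we get $\sum_{i\in O}\hat\sigma_i\le\sum_{w\in W}\sigma_w$ in every realization. This proves \eqref{eq:slots}.
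\end{proof}

\section{An impossibility result for milder randomization}

\subsection{Intuition}

\sq randomizes heavily: a bidder with a quarter of her only rival's bid wins a quarter of the time. To see why an auction close to second price will not do, take two bidders, each dominant on one query. If the first raises her multiplier, she raises her rival's spend by a larger factor than her own. After rescaling both multipliers, the new profile is an equilibrium in which she has a \emph{lower} target and a stronger position. To prevent this, a dominant bidder's payment must grow at least like the square root of her bid.

\subsection{Proving the bound}

For a truthful, anonymous, scale-invariant auction, let $x(t)$ and $p(t)$ be the allocation and payment for a bid of $t>0$ against a single bid of $1$.

\begin{theorem}\label{thm:necessary}
Suppose that $x$ is not constant and that $\liminf_{t\to\infty}p(t)/\sqrt t=0$. Then the auction is not AIC in the sense of Definition~\ref{def:aic}, even with two advertisers, three queries and no budgets.
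\end{theorem}
\begin{proof}
Let $g(t)=p(t)-tp(1/t)$ be the difference between the two bidders' payments. The function $p$ is nondecreasing and not identically zero. Also, $0\le tp(1/t)\le x(1/t)-x(0^+)$, which tends to $0$ as $t\to\infty$. So we can fix $a>1$ with $g(a)>0$ and $\int_0^ax>0$. Since $g\le p$, the hypothesis gives $b>a$ with $g(b)/\sqrt b<g(a)/\sqrt a$. Put $z=\sqrt{ab}$ and $r=\sqrt{b/a}>1$.

\textbf{Two profiles.} Start with two queries whose value vectors are $(z,1)$ and $(1,z)$. Profile~I has multipliers $(1,1)$, and Profile~II has multipliers $(r,1)$. In Profile~I the bidders have the same spend per unit of value, $P_i/V_i$. In Profile~II the bids are $(b,1)$ and $r\cdot(1,a)$, so
\begin{align*}
P_1-P_2&=g(b)-rg(a)<0,\\
V_1-V_2&=z\big(x(b)-x(a)\big)+x(1/a)-x(1/b)\ge0 .
\end{align*}
All spends and values are positive. Thus the ratio $(P_1/V_1)/(P_2/V_2)$ is strictly smaller in Profile~II than in Profile~I. By monotonicity, $V_1$ is weakly larger in Profile~II.

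Since $x$ is monotone and not constant, there is $t_0$ with $x(rt_0)>x(t_0)$. Add a third query with values $\epsilon\cdot(t_0,1)$. For small $\epsilon>0$ the ratio is still smaller in Profile~II, and $V_1$ is now strictly larger there.

\textbf{The misreport.} Let the true targets $T_1,T_2$ be the values of $P_i/V_i$ in Profile~I. Scale both multipliers in Profile~II so that $P_2/V_2=T_2$, and let $T_1'$ be the resulting $P_1/V_1$. Then $T_1'<T_1$.

In both profiles, each bidder outbids the other by a factor of at least $a$ on some query. So $\mu_iV_i>P_i$, and each multiplier exceeds $P_i/V_i$. By \eqref{eq:truthful}, Profile~I is an equilibrium for $(T_1,T_2)$, and the scaled Profile~II is an equilibrium for $(T_1',T_2)$. In the latter, advertiser $1$ meets her true target and receives strictly more value.
\end{proof}

Payments against a fixed rival are bounded under VCG and under the auctions $\textsc{Rand}(\alpha,p)$ of~\cite{Meh22}, so none of these is AIC. For \sq, \eqref{eq:two} gives $p(t)=\sqrt t/2-1/3$ when $t\ge1$. The rate in Theorem~\ref{thm:necessary} is therefore the best possible.

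\begin{theorem}\label{thm:exponent}
Replace the discount $U^2$ in \sq by $U^\gamma$, where $\gamma>0$. If $\gamma<2$, the auction is not AIC. If $\gamma>2$, its PoA exceeds $2$ when there are enough bidders per query.
\end{theorem}
\begin{proof}
A winning bid of $t\ge1$ against a bid of $1$ pays at most $\min\{t,U^{-\gamma}\}$. Hence $p(t)\le1+\int_1^tz^{-1/\gamma}\,dz$. For $\gamma<2$ this is $o(\sqrt t)$, and Theorem~\ref{thm:necessary} applies.

For $\gamma>2$, use the instance from Theorem~\ref{thm:example}, whose analysis up to \eqref{eq:ratio} holds for every $\gamma>0$. Fix $b>1$ and let $n\to\infty$. The two highest discounted bids among the $n$ rivals tend to $1$ in probability. Payments are bounded by bids, so in the limit
\[
x=1-b^{-1/\gamma},\qquad p=\int_{1-x}^1z^{-\gamma}\,dz=x+\frac\gamma2x^2+O(x^3),\qquad \rho=1-x .
\]
The ratio \eqref{eq:ratio} tends to $2+(\gamma/2-1)x+O(x^2)$, which exceeds $2$ when $b$ is close enough to $1$.
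\end{proof}

\end{document}
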